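# One multiplication makes arbitrarily quantified reachability hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubault and Putot gave a closed formula for the values that a scalar affine function reaches under an arbitrary alternation of quantifiers over intervals. We show that tractability is lost at the first multiplication. Let $f=AB+C$, where $A,B,C$ are affine forms with rational coefficients in binary and every variable occurs only once. With unboundedly many alternations, it is PSPACE-hard to distinguish an empty quantified set from one that fills almost the whole range of $f$, even when $f$ is increasing. With more products, still using each variable once, every scalar quantified polynomial problem can be represented up to scaling. A fixed number of products already gives EXPTIME-hardness, and sets made of doubly exponentially many points.

## 1 Introduction

We study the cost of computing, or of soundly approximating, the values that a function can be forced to take when a controller and an adversary choose its arguments in turn. Such sets arise in robust control and motion planning. Goubault and Putot [1] compute them exactly for scalar affine functions, and approximate them for non-linear functions using bounds on derivatives. They explain the intractability of the general problem by the fact that it contains range computation, and propose higher-order methods as a next step.

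This leaves a natural class open. When each variable occurs once in an expression, interval arithmetic computes the range exactly [4]. When the function is also increasing, two evaluations solve the $\forall\exists$ problem. One may therefore hope that the exact formula of [1] extends to these functions. We show that it does not extend efficiently, and that the failure concerns guaranteed approximations too.

### 1.1 Problem statement

For $f:[-1,1]^p\to\mathbb R$ and a prefix $\mathbf Q=(Q_1,\dots,Q_p)\in\{\forall,\exists\}^p$, let

$$R_{\mathbf Q}(f)=\{z\in\mathbb R\mid Q_1x_1\in[-1,1],\ \dots,\ Q_px_p\in[-1,1],\ z=f(x_1,\dots,x_p)\}.$$

A *block* is a run of equal quantifiers. The *membership problem* asks whether a given rational $z$ lies in $R_{\mathbf Q}(f)$. All numbers are written in binary.

We will use Proposition 1 of [1], which reads as follows. Let $f=\delta_0+\sum_{i=1}^{2n}\langle\Delta_i,\mathbf x_i\rangle$, with prefix $\forall\mathbf x_1\exists\mathbf x_2\cdots\forall\mathbf x_{2n-1}\exists\mathbf x_{2n}$, and put $r_l=\sum_{k=l}^n(\|\Delta_{2k}\|_1-\|\Delta_{2k-1}\|_1)$. Then

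$$R_{\mathbf Q}(f)=\delta_0+[-r_1,r_1]\ \text{ if } r_1,\dots,r_n\ge0,\qquad R_{\mathbf Q}(f)=\emptyset\ \text{ otherwise.}\tag{1}$$

A *single-use quadratic with $k$ multiplications* is a function
$$f=A_1B_1+\dots+A_kB_k+C,$$
where $A_i,B_i,C$ are rational affine forms in pairwise disjoint sets of variables. It is *positive* if all variables have positive coefficients and all $A_i,B_i$ are positive on the box. It is then increasing in every variable.

*Remark 1.* For a positive $f$ and the prefix $\forall\mathbf x\,\exists\mathbf y$, monotonicity gives $R_{\forall\exists}(f)=[f(\mathbf 1,-\mathbf 1),f(-\mathbf 1,\mathbf 1)]$. This interval is empty if its bounds are reversed.

*Example 1 (running example).* Let $f=(x_1+x_3)(x_2+x_4)+5x_5$. After reparametrization, we may take $x_1,x_2\in[2,3]$ and the other variables in $[-1,1]$. Consider the prefix $\exists x_1,x_2\ \forall x_3,x_4\ \exists x_5$. For fixed $x_1,x_2$, the reachable values form the interval
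$$[(x_1+1)(x_2+1)-5,\ (x_1-1)(x_2-1)+5].$$
It is non-empty exactly when $x_1+x_2\le5$. Hence $R_{\exists\forall\exists}(f)=[4,7.25]$, whereas the min-max estimate of [1, Remark 4] is $[4,9]$.

Here $x_1$ and $x_2$ occur once but act twice: on the value of $f$, and on the strength of the later variables. All our constructions exploit this effect.

### 1.2 Related work

*Interval methods for quantified problems.* Modal intervals treat the $\forall\exists$ case [5]. Sharaya [6] gives quantifier-free descriptions for interval linear inequalities under any prefix, and for equations whose rows have a $\forall\exists$ prefix. The approach of [1] is developed further in [2] and combined with pavings in [3].

*Complexity of interval computations.* Range computation is NP-hard for quadratic polynomials [7] and for expressions using each variable twice [8]. It is also NP-hard for single-use expressions over complex intervals [9]. For the functions considered here, the range is given by two evaluations, so those results do not apply. We know of no earlier lower bound for real single-use expressions under alternating quantifiers.

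*Quantifier elimination and games.* Quantifier elimination is doubly exponential in general [10, 11], and bounding the quantifiers does not simplify the levels of the real hierarchy [12]. Those lower bounds use variables many times. We borrow several classical devices:

- the doubling trick of [13, 11];
- games against nature [14] and digit encodings of quantified subset sum [15];
- McCormick's inequalities [16];
- piecewise affine simulations of Turing machines [17], whose iteration is also the source of EXPTIME-hardness in [18].

Our averaging round is akin to replication in the binomial pricing model [19], and Proposition 2 is a variant of concave knapsack [20].

### 1.3 Contributions

The table summarizes the complexity of membership for positive single-use quadratics.

| Multiplications | Prefix | Complexity | Reference |
|---|---|---|---|
| 0 | arbitrary | P | [1] |
| 1, with $C$ constant | arbitrary | P | Proposition 1 |
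| fixed | fixed number of blocks | P | Proposition 1 |
| arbitrary | $\forall\exists$ | P | Remark 1 |
| **1** | **arbitrary** | **PSPACE-hard** | **Theorem 1** |
| arbitrary | $\exists\forall\exists$ | NP-hard | Proposition 2 |
| a large enough constant | arbitrary | EXPTIME-hard | Corollary 1 |

Our main result is Theorem 1, in Section 2. It also shows that, unless P = PSPACE, no polynomial-time method always returns informative inner or outer approximations for $AB+C$. Section 3 shows that the single-use restriction costs no expressive power (Theorem 2). The longer proofs are in the appendices.

## 2 Lower bounds in the case of one multiplication

We first view the problem as a game in three dimensions and solve one round exactly, in Section 2.1. In Section 2.2 we show that rounds can average and maximize functions of one variable. Section 2.3 uses these operations to evaluate a quantified Boolean formula.

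### 2.1 Exact solution of a round

Let
$$F(a,b,c)=a+b+c+\varepsilon ab=(1+\varepsilon a)(b+1/\varepsilon)+(c-1/\varepsilon),\qquad \Sigma=\{F=0\}.$$
The *move* $\exists a(s)$ lets the controller add any number of $[-s,s]$ to $a$. The move $\forall a(s)$ gives this choice to the adversary, and likewise for $b$ and $c$. Each move is a fresh variable with coefficient $s$, and moves of length zero are omitted. A starting point and a list of moves thus define a prefix and a single-use function $AB+C$.

A point *wins* a list of moves for a target $S$ if the controller can force the last position into $S$.

Throughout this section, $M$ is a large integer and $\Omega=[-M,M]^3$. The notation $O(\cdot)$ hides a fixed polynomial in $M$. We take $\varepsilon=M^{-c_0}$ for a sufficiently large absolute constant $c_0$.

In our final instance, $|a|$ and $|b|$ never exceed $M$. For the analysis we may therefore replace $ab$ by $\chi(a)\chi(b)$, where $\chi$ is the projection onto $[-10M,10M]$. The slopes of $F$ in each variable are then $1+O(\varepsilon)$ on all of $\mathbb R^3$.

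A *round* is a list of moves in which, on each coordinate, the two players have the same total length. Only points of $\Sigma$ can win a round for a target contained in $\Sigma$. Indeed, by always playing his largest move, or always his smallest, the adversary preserves a non-zero sign of $F$.

**Lemma 1.** *Let $\alpha,\gamma$ be decreasing bijections of $\mathbb R$ with $(\alpha(b),b,\gamma(b))\in\Sigma$ for all $b$, and let $S=\{(a,b,c)\in\Sigma\mid a\ge\alpha(b)\}$. Let $t>0$, $\sigma\ge0$ and $s=2t+8\sigma$. A point $(a,b,c)\in\Sigma$ wins the round*
$$\forall c(s),\ \exists a(\sigma),\ \forall a(s+\sigma),\ \exists b(t),\ \forall b(t),\ \exists a(s),\ \exists c(s)\tag{2}$$
*for $S$ if and only if*
$$\alpha^{-1}(a-2\sigma)\le\min\big(b,\ \gamma^{-1}(c)-2t\big).\tag{3}$$

The proof is in Appendix A.

### 2.2 First-order effect of the rounds

We store a function $g$ in the boundary of the target
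$$S(y,g)=\{(a,b,c)\in\Sigma\mid 2a+b\ge y+\varepsilon g(b)\}.$$

**Lemma 2.** *Let $g$ be $M$-Lipschitz, with $|y|,|g(0)|\le M$. Let $1\le t\le M$ and $|\kappa|\le M$, and let $\ell$ be an affine function with coefficients bounded by $M$. Each of the following transformations is realized by an explicit round, whose lengths do not depend on $g$:*

- $\mathrm{Cut}(\ell)$: $\ y'=y$ *and* $g'=\max(g,\ell)$;
- $\mathrm{Avg}(t)$: $\ y'=y+t$ *and* $g'(b)=\frac12\big(g(b-t)+g(b+t)\big)+\frac t2(y-t-3b)$;
- $\mathrm{Opt}(t,\kappa)$: $\ y'=y+2t$ *and*
$$g'(b)=\max\Big\{g(b)+2\kappa,\ \tfrac12\big(g(b)+g(b+2t)\big)+\kappa+t(y-2t-3b)\Big\}.$$

*This means that the set $W$ of points winning the round for $S(y,g)$ satisfies, inside $\Omega$,*
$$S(y',g'+\theta)\subseteq W\subseteq S(y',g'-\theta)$$
*for a constant $\theta=O(\varepsilon)$. For the target $\Sigma$, the round $\mathrm{Cut}(\ell)$ has winning set exactly $S(y,\ell)$ inside $\Omega$.*

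The proof is in Appendix B.

The term $-3tb$ in Opt comes from the multiplication. It cancels the drift of one particular parabola. To see this, write
$$g(b)=\tfrac32b^2+\lambda b+\mu+\phi(b).\tag{4}$$
Direct substitution shows that $\mathrm{Avg}(t)$ preserves this form, with
$$\lambda'=\lambda-\tfrac32t,\qquad \mu'=\mu+t^2+\tfrac12ty,\qquad \phi'(b)=\tfrac12\big(\phi(b-t)+\phi(b+t)\big).\tag{5}$$
For the choice $\kappa=t(t+\lambda+y)$, so does $\mathrm{Opt}(t,\kappa)$, with
$$\lambda'=\lambda,\qquad \mu'=\mu+2\kappa,\qquad \phi'(b)=\max\Big\{\phi(b),\ \tfrac12\big(\phi(b)+\phi(b+2t)\big)\Big\}.\tag{6}$$

### 2.3 Hardness of inner and outer approximations

Equations (5) and (6) are the dynamic programming equations of a one-player game on a counter that starts at $0$. The game has two kinds of instructions:

- $\mathsf{avg}(t)$ adds $t$ or $-t$, each with probability $\frac12$.
- $\mathsf{opt}(t)$ lets the player pass or try. A try adds $2t$ with probability $\frac12$, and otherwise does nothing.

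The *value* of a list of instructions is the largest probability of ending at a given integer $\tau$.

**Lemma 3.** *From a quantified Boolean formula $\Psi$ in prenex 3-CNF with $n$ variables, one can compute in polynomial time an even $\tau$ and a list of instructions with positive even parameters. Its value is at least $1-2^{-n-1}$ if $\Psi$ is true, and at most $1-2^{-n}$ if $\Psi$ is false.*

The proof is in Appendix C.

**Theorem 1.** *Given such a formula $\Psi$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a prefix $\mathbf Q$ and a positive single-use quadratic $f=AB+C$ such that:*

1. *$R_{\mathbf Q}(f)=\emptyset$ if $\Psi$ is true, and $R_{\mathbf Q}(f)=[-1,1]$ if $\Psi$ is false;*
2. *the range of $f$ is contained in $[-1-\delta,1+\delta]$;*
3. *each partial derivative of $f$ varies over the box by a factor of at most $1+\delta$.*

*In particular, membership and non-emptiness are PSPACE-hard for this class.*

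The proof builds the parabola (4) by averaging, marks $\tau$ by a cut, and then runs the instructions of Lemma 3. It is detailed in Appendix D.

*Remark 2.* Consider any polynomial-time method that returns sound inner and outer approximations as finite unions of rational intervals. Unless P = PSPACE, its inner approximation is empty on some instance where $R_{\mathbf Q}(f)=[-1,1]$. Likewise, its outer approximation contains $[-1,1]$ on some instance where $R_{\mathbf Q}(f)=\emptyset$. By item 2, these answers are essentially the trivial ones. Higher-order methods cannot avoid this, since the algorithm is given $f$ exactly.

The product, the additive form and the unbounded alternation are all needed in Theorem 1. Equation (1) handles the case without a product, and the next proposition handles the other two.

**Proposition 1.** *Membership is decidable in polynomial time for positive single-use quadratics in each of these cases:*

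1. *$f=AB+C$ with $C$ constant, under any prefix;*
2. *the numbers of multiplications and of blocks are both fixed.*

The proof is in Appendix E.

## 3 Lower bounds in the case of several multiplications

We begin with the prefix of the running example. We then turn to arbitrary prefixes, for which single-use quadratics are universal.

**Proposition 2.** *Membership is NP-hard for positive single-use quadratics with prefix $\exists\forall\exists$.*

*Proof.* Let $w_1,\dots,w_k,\tau$ be positive integers forming an instance of subset sum, and let $K=\sum_iw_i$. Take
$$f=\sum_i w_i(2+\xi_i+u_i)(2+\xi_i'+u_i')+(4K+2\tau)v,$$
with prefix $\exists\xi,\xi'\in[0,1]^k\ \forall u,u'\in[-1,1]^k\ \exists v\in[-1,1]$. Put $s_i=\xi_i+\xi_i'$ and $\pi_i=\xi_i\xi_i'$. By monotonicity, $5K+5\tau\in R_{\exists\forall\exists}(f)$ if and only if some $\xi,\xi'$ satisfy
$$\sum_iw_i(s_i+\pi_i)\ge3\tau,\qquad \sum_iw_i(3s_i+\pi_i)\le7\tau.$$
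Three times the second inequality minus seven times the first gives
$$\sum_iw_i\big(\xi_i(1-\xi_i')+\xi_i'(1-\xi_i)\big)\le0.$$
This forces $\xi_i=\xi_i'\in\{0,1\}$. For such values, the two inequalities say that $\sum_iw_i\xi_i=\tau$. ∎

In Example 1, the later variables imposed one linear inequality on the earlier ones. Equation (1) lets us impose as many as we like, and a universal block then lets us impose products.

**Lemma 4.** *Let $\xi_1,\dots,\xi_D$ be rational affine forms in disjoint sets of quantified variables, with positive coefficients and values in $[-1,1]$. Let $\Theta(\xi)$ be a conjunction of any number of non-strict rational affine inequalities and of $G$ equations $\xi_i\xi_j=\xi_k$.*

*In polynomial time, one can append quantified variables and construct a positive single-use quadratic $f$ with $D+6G+1$ multiplications, with the following property. For all values of the original variables, the equation $z=f$ holds under the appended quantifiers if and only if $z=\xi_1$ and $\Theta(\xi)$ holds.*

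The proof is in Appendix F.

To bound the number of multiplications, we count variable names rather than quantifiers. A *$d$-register formula* is obtained from "true" by repeatedly prefixing one of the following:

- $\exists\xi_i\in[-1,1]$ or $\forall\xi_i\in[-1,1]$, for $2\le i\le d$;
- "$T\,\wedge$", where the *test* $T$ is a disjunction of inequalities $q(\xi_1,\dots,\xi_d)\ge0$, with $q$ rational of degree at most two.

A register may be quantified many times. Such a formula $\Phi$ defines the set of $z\in[-1,1]$ for which $\Phi(z,0,\dots,0)$ holds.

**Theorem 2.** *From a $d$-register formula $\Phi$, one can compute in polynomial time a prefix $\mathbf Q$ and a positive single-use quadratic $f$ with $O(d^2)$ multiplications such that $R_{\mathbf Q}(f)$ is exactly the set defined by $\Phi$.*

The proof lets the adversary challenge any one test, and checks the challenge at the end using Lemma 4. It is detailed in Appendix G.

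*Remark 3.* Let $g$ be given by an expression in $+$, $\times$ and rational constants, scaled so that its range lies in $[-1,1]$. Use one register for each variable and one for each subexpression, the latter divided by an a priori bound. This defines $R_{\mathbf Q}(g)$ by a register formula of polynomial size. Hence every scalar polynomial problem reduces, up to scaling, to a positive single-use quadratic with the same set.

**Corollary 1.** *There is an absolute constant $k$ such that the following hold for positive single-use quadratics with at most $k$ multiplications.*

1. *For every $n$, there is an instance of size polynomial in $n$ for which $R_{\mathbf Q}(f)$ consists of exactly $2^{2^n}$ points.*
2. *Membership is EXPTIME-hard. Hence, for some $c>0$, no deterministic algorithm decides it in time $2^{O(s^c)}$ on instances of size $s$.*

The proof is in Appendix H.

## 4 Conclusion

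Under arbitrary alternation, neither single occurrences nor monotonicity keep quantified reachability tractable. The exact formula of [1] has no polynomial-time counterpart for $AB+C$ unless P = PSPACE. For a fixed larger number of products, it has none unconditionally.

These lower bounds concern the exact equation $z=f$ and use coefficients with many bits. They do not exclude efficient methods that relax the equation by a fixed tolerance. We also prove no matching upper bound for one multiplication, and we have not tried to minimize the constant of Corollary 1.

## A Proof of Lemma 1

Write $U=\alpha^{-1}$ and $V=\gamma^{-1}$. Let $h(a,c)$ be the unique $b$ with $F(a,b,c)=0$. The slopes of $h$ in each argument lie in $[-2,-\frac12]$. On $\Sigma$, the three conditions $a\ge\alpha(b)$, $b\ge U(a)$ and $b\le V(c)$ are equivalent.

*Necessity.* Let the adversary first move to $c+s$. The controller must answer $a-\sigma$, since otherwise the adversary keeps playing upwards and ends with $F>0$. Let the adversary then move $a$ fully downwards. Every final position $(a^*,b^*,c^*)$ now has $a^*\le a-2\sigma$ and $c^*\ge c$.

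The controller chooses $b_1\in[b-t,b+t]$ and must survive both answers $b_1\pm t$. Hence $b_1-t\ge U(a-2\sigma)$ and $b_1+t\le V(c)$. Since $b_1-t\le b$, this gives (3).

*Sufficiency.* By (3), $U(a)\le b$. So the starting point is in $S$, and $b\le V(c)$.

Suppose the adversary moves to $c_1$. The controller answers $a-\sigma$ if $c_1\ge c$, and $a+\sigma$ otherwise. The adversary then moves to some $a_2$. Put $a_\pm=a_2\pm s$ and $c_\pm=c_1\pm s$. In the two cases, respectively,
$$a_+\ge a-2\sigma,\quad a_-\le a,\quad c_+\ge c+s,\quad c_-\le c;$$
$$a_+\ge a,\quad a_-\le a+2\sigma,\quad c_+\ge c,\quad c_-\le c-s.$$
As $s\ge8\sigma$, both cases give $h(a_+,c_+)\le b\le h(a_-,c_-)$. They also give
$$U(a_+)\le U(a-2\sigma)\le b\le V(c)\le V(c_-).$$

The last two moves reach the rectangle $[a_-,a_+]\times[c_-,c_+]$. The slice of $S$ at $b'$ is the part of a decreasing curve whose first coordinate is at least $\alpha(b')$. Comparing the lower and upper bounds on this coordinate, the slice meets the rectangle exactly when
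$$b'\in J=\big[\max(U(a_+),h(a_+,c_+)),\ \min(V(c_-),h(a_-,c_-))\big].$$
We have just shown that $b\in J$.

It remains to show that $J$ has length at least $2t$. Put $u=U(a_+)$, $v=V(c_-)$ and $m=h(a_+,c_-)$. By (3), $v-u\ge2t$. Therefore $\gamma(u)\ge c_-$ and $\alpha(v)\le a_+$, which gives
$$u=h(a_+,\gamma(u))\le m\le h(\alpha(v),c_-)=v.$$
Moreover, $h(a_+,c_+)\le m-s$ and $h(a_-,c_-)\ge m+s$. Since $s\ge2t$, each of the two upper bounds of $J$ exceeds each of the two lower bounds by at least $2t$.

So $J$ contains an interval of length $2t$ that contains $b$. The controller moves to its midpoint and wins. ∎

## B Proof of Lemma 2

*The round Cut.* Let $\ell(b)=\lambda b+\mu$, and set
$$s=\varepsilon^2(1-\varepsilon\lambda),\qquad s'=2\varepsilon^2,\qquad r=s+s'-2\varepsilon ss'+\varepsilon^3(y+\varepsilon\mu).$$
These lengths are positive. The round is
$$\forall a(s),\ \forall b(s'),\ \exists c(r),\ \forall c(r),\ \exists a(s),\ \exists b(s').$$

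First take the target $\Sigma$, and start at $(a,b,c)\in\Sigma\cap\Omega$. Suppose the adversary moves to $(a',b')$. The third coordinates from which the last two moves reach $\Sigma$ form an interval. This interval contains $c$, and its length is $2(s+s')+2\varepsilon(a's'+b's)$.

The controller wins exactly when this length is always at least $2r$. The worst case is $(a',b')=(a-s,b-s')$, and the condition is then $2a+b\ge y+\varepsilon\ell(b)$. So the winning set is $S(y,\ell)$.

Every play changes $2a+b-\varepsilon g(b)$ by $O(\varepsilon^2)$. Thus a point winning for $S(y,g)$ lies in $S(y,\ell)\cap S(y,g-\theta)$. Conversely, a point of $S(y,\ell)\cap S(y,g+\theta)$ wins by the strategy for $\Sigma$.

*Linearization of (3).* The set $S(y,g)$ is the target of Lemma 1 with $\alpha(b)=\frac12(y-b+\varepsilon g(b))$. This function and the corresponding $\gamma$ have slopes $-\frac12+O(\varepsilon)$. The first inequality in (3) is exactly
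$$2a+b\ge y+4\sigma+\varepsilon g(b).\tag{7}$$

Put $\beta=\gamma^{-1}(c)$. The second inequality in (3) is $E\ge0$, where $E=a-2\sigma-\alpha(\beta-2t)$. For a point of $\Sigma\cap\Omega$, we have $|\beta|\le6M$ and $|\alpha(\beta)|\le7M$, so $\chi$ is inactive. The points $(a,b,c)$ and $(\alpha(\beta),\beta,c)$ both lie on $\Sigma$, hence
$$a+b+\varepsilon ab=\tfrac12\big(y+\beta+\varepsilon g(\beta)\big)+\varepsilon\beta\alpha(\beta).$$
Let $\nu=t+2\sigma$ and $w=2a+b-y-\nu$. The last equation yields $\beta=b+\nu+w+O(\varepsilon)$, together with the exact identity
$$E=w-\varepsilon\Big[\tfrac12\big(g(\beta)+g(\beta-2t)\big)+\beta\alpha(\beta)-ab\Big].$$
Up to errors $O(|w|+\varepsilon)$, we have
$$\beta=b+\nu,\qquad a=\tfrac12(y+\nu-b),\qquad \alpha(\beta)=\tfrac12(y-b-\nu).$$
The bracket therefore equals $H(b)+O(|w|+\varepsilon)$, where
$$H(b)=\tfrac12\big(g(b+\nu)+g(b+\nu-2t)\big)+\tfrac\nu2(y-\nu-3b).$$
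Since $|w|\le|w-\varepsilon H(b)|+O(\varepsilon)$, the sign of $E$ is that of $w-\varepsilon H(b)$ whenever the latter exceeds a suitable $O(\varepsilon^2)$ in absolute value. Up to such an error, the second inequality in (3) is
$$2a+b\ge y+\nu+\varepsilon H(b).\tag{8}$$

*The round Avg.* Use (2) with $\sigma=0$. Then $\nu=t$, and (8) is the stated transformation. It implies (7), because $t\ge1$.

*The round Opt.* Use (2) with $\sigma=\frac12(t+\varepsilon\kappa)$, so that $\nu=2t+\varepsilon\kappa$. Then (7) gives the first term of the maximum, and (8) gives the second up to $O(\varepsilon)$. ∎

## C Proof of Lemma 3

We use integers with one digit for each clause, and one *check digit* for each existential variable and each clause. Let $G$ be the number of check digits, let $J=n+G+1$, and work in base $6J+1$. Define the following numbers.

- For a literal $L$, the number $v_L$ has digit $1$ at each clause containing $L$. If its variable is existential, it also has digit $1$ at that variable's check digit.
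- Each clause has three *slack numbers*. They have digit $0$, $1$ or $2$ at the clause, and digit $1$ at its check digit.
- The number $v^*$ has digit $3$ at every clause and digit $1$ at every check digit.

To *offer* $v$ means to list $\mathsf{opt}(2v)$ a total of $J$ times. We go through the variables in the order of the prefix:

- for an existential $X$, offer $v_X$ and then $v_{\neg X}$;
- for a universal $X$, list $\mathsf{avg}(2|v_X-v_{\neg X}|)$, omitting it if the parameter is zero.

The latter instruction adds $4v_L-2(v_X+v_{\neg X})$ for a uniformly random $L\in\{X,\neg X\}$. Finally, we offer all slack numbers, and set
$$\tau=4v^*-2\sum_{X\text{ universal}}(v_X+v_{\neg X}).$$

The counter ends at $\tau$ exactly when the numbers obtained sum to $v^*$. No digit sum exceeds $6J$, so there are no carries. Thus the counter ends at $\tau$ exactly when one number is obtained for each check digit and every clause digit sums to $3$.

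If $\Psi$ is true, the player follows a winning strategy and then selects the appropriate slack numbers. She tries each selected number until her first success. She fails with probability at most $G2^{-J}\le2^{-n-1}$.

If $\Psi$ is false, fix a winning strategy for its universal player. Extend it arbitrarily to histories in which an earlier check digit is already wrong. With probability at least $2^{-n}$, all random literals follow this strategy. In that event, either a check digit is wrong or some clause has no true literal, and the counter misses $\tau$. ∎

## D Proof of Theorem 1

Take the instructions of Lemma 3. Let $N\ge2$ be a power of two larger than $|\tau|$ plus twice the sum of their parameters. We construct the rounds from the last one played to the first, following the pair $(y,g)$ through the transformations of Lemma 2.

1. Starting from the target $\Sigma$ with $y=0$, apply $\mathrm{Cut}(3Nb)$ and $\mathrm{Cut}(-3Nb)$. This gives $g(b)=3N|b|$.

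2. Apply $\mathrm{Avg}(1),\mathrm{Avg}(2),\mathrm{Avg}(4),\dots,\mathrm{Avg}(N/2)$. Up to a known affine function, $g(b)$ becomes $3N\,\mathbb E|b+X|$, with $X$ uniform on the odd integers of $(-N,N)$. For even $b\in[-N,N]$,
$$\mathbb E|b+X|=\frac1N\left(\Big(\frac{N+b}2\Big)^2+\Big(\frac{N-b}2\Big)^2\right)=\frac{N^2+b^2}{2N}.$$
So $g$ has the form (4), with known $\lambda,\mu$ and with $\phi=0$ at these points.

3. Apply $\mathrm{Cut}(\ell)$ for the affine function
$$\ell(b)=\tfrac32b^2+\lambda b+\mu+1-\tfrac32(b-\tau)^2.$$
On the even integers of $[-N,N]$, the function $\phi$ is now the indicator of $\tau$.

4. Go through the instructions in reverse order. Apply $\mathrm{Avg}(t)$ for $\mathsf{avg}(t)$, and $\mathrm{Opt}(t,t(t+\lambda+y))$ for $\mathsf{opt}(t)$.

The counter only visits even integers of $[-N,N]$. By (5) and (6), the final $\phi(0)$ is therefore the value of the counter game. The reduction computes $y,\lambda,\mu$ by their recurrences and never needs to compute $\phi$.

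Using the final $y$ and $\mu$, we start the game at $p_0=(a_0,0,-a_0)\in\Sigma$, where
$$2a_0=y+\varepsilon\big(\mu+1-\tfrac34\,2^{-n}\big).$$

*Sizes.* Let $m$ be the number of rounds. Throughout the construction, $|y|$, $|\lambda|$ and the Lipschitz constant of $g$ are at most $9mN$. Consequently $\kappa$, $\mu$, $g(0)$ and all lengths are bounded by a fixed polynomial in $m$ and $N$.

We can thus choose $M$, with polynomially many bits, larger than all these quantities plus one. We also require that $M$ exceed $m$, $2^{n+2}$ and $1/\delta$, and that all plays from $p_0$ stay in $\Omega$. Then $\varepsilon=M^{-c_0}$ and all lengths have polynomially many bits.

*Errors.* Each transformation $g\mapsto g'$ commutes with adding a constant, and winning sets are monotone in the target. We apply Lemma 2 by backward induction, at each stage on the positions reachable from $p_0$. The errors add up to $\theta^*=m\,O(\varepsilon)$, which is less than $2^{-n-2}$.

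Hence $p_0$ wins if $\phi(0)+\theta^*\le1-\frac34 2^{-n}$, and loses if $\phi(0)-\theta^*>1-\frac34 2^{-n}$. By Lemma 3, $p_0$ wins exactly when $\Psi$ is false.

*The function.* Let $f_0$ be the value of $F$ at the last position, as a function of the moves. A number $z$ is in its quantified set exactly when $p_0-(0,0,z)$ wins. This point lies on $\Sigma$ only for $z=0$. So the set is $\{0\}$ if $\Psi$ is false, and empty otherwise.

Finally, add an outermost existential variable $x_0$ and put
$$f=x_0+\frac{\delta}{4M}f_0.$$
This gives item 1. Item 2 follows from $|f_0|\le4M$. Each partial derivative of $f$ is a positive constant times $1$, $1+\varepsilon a$ or $1+\varepsilon b$, which gives item 3. The factorization of $F$ in Section 2.1 shows that $f$ is a positive single-use quadratic. Since PSPACE is closed under complement, hardness follows from [13]. ∎

## E Proof of Proposition 1

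For item 2, merge the variables that belong to the same form and the same block. This leaves a formula with a fixed number of variables and fixed degree, which can be decided in polynomial time [10].

For item 1, we may assume that $C=0$ and $z>0$. Play the game on the pair $(a,b)=(A,B)$. We claim that, at each stage, the reachable winning positions form a set
$$\{(a,b)\in I\times J\mid (a-s)(b-t)\le z\le(a+s)(b+t)\}.$$
Here $I,J$ are closed intervals, and $s,t$ are the remaining existential lengths minus the remaining universal lengths. The four factors are positive, being possible final values of $A$ or $B$.

The claim holds at the end of the game, with $s=t=0$. We proceed backwards, treating moves on $a$; moves on $b$ are symmetric.

A universal move of length $l$ shrinks $I$ by $l$ on each side and decreases $s$ by $l$. An existential move enlarges $I$ and $s$ by $l$, and restricts $J$ to those $b$ whose fibre
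$$I\cap\Big[\frac z{b+t}-s,\ \frac z{b-t}+s\Big]$$
was non-empty before the enlargement. For non-empty $I$, this amounts to three conditions:
$$\frac z{b+t}-s\le\max I,\qquad \min I\le\frac z{b-t}+s,\qquad s(b^2-t^2)+tz\ge0.$$
Each defines an interval of positive $b$, which proves the claim.

Every endpoint is obtained from a rational number, or the square root of one, by at most linearly many rational Möbius maps of polynomial size. The endpoints can therefore be computed and compared exactly in polynomial time. ∎

## F Proof of Lemma 4

*Affine constraints.* Let each $\beta_i$ be either zero or a further variable that has already been quantified. Given affine functions $\lambda,\lambda_1,\dots,\lambda_L$, we first show how to express
$$\lambda_1(\xi),\dots,\lambda_L(\xi)\ge0\quad\text{and}\quad z=\lambda(\xi)+\sum_{i=1}^D(2+\xi_i)\beta_i\tag{9}$$
with $D+1$ multiplications.

Append $\exists\xi_0$. Add to the list of inequalities the two that express
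$$K\xi_0=\lambda(\xi)-3\sum_{i\ge1}(2+\xi_i),$$
where $K\ge3$ bounds the absolute value of the right-hand side. We still write $L$ for the length of the list. Set
$$f=(2+\xi_0)(K+Y_0)+\sum_{i=1}^D(2+\xi_i)(3+\beta_i+Y_i)+Y-2K,$$
where $Y,Y_0,\dots,Y_D$ are linear forms in new variables, chosen as follows.

Put $\lambda_0=\lambda_{L+1}=0$. For $l=0,\dots,L$ in turn, write
$$\lambda_l-\lambda_{l+1}=\nu+\sum_{i=0}^D\nu_i(2+\xi_i),$$
and append a pair of blocks $\forall\exists$. For each non-zero $\nu_i$, this pair contains a new variable of $Y_i$ with coefficient $\eta|\nu_i|$. That variable is existential if $\nu_i>0$ and universal otherwise. Treat $\nu$ and $Y$ in the same way. Choose the rational $\eta>0$ small enough that all $|Y_i|\le1$, which makes $f$ positive.

Once the earlier variables are fixed, $f$ is affine in the new ones. The suffix sums in (1) telescope to $\eta\lambda_l(\xi)$, and the total sum is zero. So the appended formula holds exactly when all $\lambda_l(\xi)\ge0$ and $z$ is the value of $f$ at $Y=Y_0=\dots=Y_D=0$. This is (9).

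*Products.* For a variable $\pi$, write $\pi\simeq ux$ for the affine constraints
$$|\pi-x|\le1-u,\qquad |\pi+x|\le1+u.$$
For $u,x\in[-1,1]$, they are satisfied by $\pi=ux$. They force this value when $u=\pm1$.

Append three blocks. For each equation $e:\ \xi_i\xi_j=\xi_k$, they contain, respectively,
$$\exists\beta_e,\qquad \forall u_e,u_e',\qquad \exists\pi_e,\pi_e',\pi_e'',\omega_e.$$
Apply (9) to the $D+6G$ forms consisting of the $\xi_i$ and the variables of the last two blocks, pairing $\beta_e$ with $\omega_e$. Impose the inequalities of $\Theta$, the constraints
$$\pi_e\simeq u_e'\xi_i,\qquad \pi_e'\simeq u_e\xi_j,\qquad \pi_e''\simeq u_e'\xi_k,\qquad \omega_e=\tfrac12(u_e+\pi_e),$$
and the equation
$$z=\xi_1+\sum_e\Big[(2+\omega_e)\beta_e-2\xi_j-\tfrac12(\pi_e'+\pi_e'')\Big].$$
When the three products are exact, this equation reads
$$z=\xi_1+\sum_e\Big[\big(2+\tfrac12u_e\big)(\beta_e-\xi_j)+\tfrac12u_e'(\xi_i\beta_e-\xi_k)\Big].$$

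If $\Theta$ holds and $z=\xi_1$, the controller wins with $\beta_e=\xi_j$ and exact products. Conversely, if she wins, the last equation holds for all $u_e,u_e'\in\{-1,1\}$. This forces $\beta_e=\xi_j$, $\xi_i\beta_e=\xi_k$ and $z=\xi_1$. ∎

## G Proof of Theorem 2

*The moves.* We play on coordinates $\xi=(\xi_0,\xi_1,\dots,\xi_d)$ and $u$, all initially zero. The first move is $\exists\xi_1(1)$, and $\xi_1$ never moves again. We translate the quantifiers of $\Phi$ as follows:

- $\exists\xi_i$ becomes the move $\exists\xi_i(2)$, followed by the test $1-\xi_i^2\ge0$;
- $\forall\xi_i$ becomes the move $\exists\xi_i(2)$, the test $-\xi_i^2\ge0$, and the move $\forall\xi_i(1)$.

Number all tests $1,\dots,n$ in order of play. Replace test $t$ by the two moves $\exists\xi_0(2d)$ and $\forall u(10^{-t})$.

Call $\zeta\in\mathbb R^{d+1}$ *$t$-admissible* if its coordinates sum to zero, $\zeta_1,\dots,\zeta_d\in[-1,1]$, and these coordinates pass test $t$. Let $\rho_t\in\mathbb Q^{d+1}$ record, on each coordinate of $\xi$, the existential lengths minus the universal lengths of the moves after test $t$.

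*The final condition.* We require $z=\xi_1$, and one of the following:

- $|u|\le\frac12 10^{-n}$;
- for some $t$, some sign $e$ and some $t$-admissible $\zeta$,
$$eu\in\big[\tfrac13 10^{-t},\ 7\cdot10^{-t}\big]\quad\text{and}\quad e(\xi-\zeta)\ge\rho_t\ \text{ coordinatewise.}$$

*Suppose $\Phi$ holds at $z$.* The controller sets $\xi_1=z$ and follows a winning strategy for $\Phi$. She uses $\xi_0$ to make $\xi$ admissible at each test. If $|u|\le\frac12 10^{-t}$ after every test $t$, she wins by the first alternative.

Otherwise, consider the first $t$ at which this bound fails. Let $e$ be the sign of $u$, and let $\zeta$ be the current value of $\xi$. Then $\frac12 10^{-t}<eu\le6\cdot10^{-t}$, and later moves change $u$ by less than $\frac19 10^{-t}$. From then on, she plays every move fully in direction $e$. This secures the second alternative.

*Suppose $\Phi$ fails at $z$.* We may assume that the controller sets $\xi_1=z$. The adversary follows a refuting strategy and keeps $u=0$, until the current $\xi$ is not admissible at some test $t$. Such a test must occur.

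There cannot be $t$-admissible points with $\zeta\le\xi\le\zeta'$, because their coordinate sums are equal and they would coincide with $\xi$. Hence, for some sign $e$, no $t$-admissible $\zeta$ satisfies $e(\xi-\zeta)\ge0$.

The adversary sets $u=e10^{-t}$ and never changes it again. He plays all other moves fully in direction $-e$. The final position $\xi^*$ then satisfies $e(\xi^*-\xi)\le\rho_t$. The value of $u$ excludes the first alternative and every pair other than $(t,e)$. For that pair, $e(\xi^*-\zeta)\ge\rho_t$ would imply $e(\xi-\zeta)\ge0$, which is impossible. So the controller loses.

*Expressing the final condition.* The alternatives form a table with polynomially many rows, one for each test, inequality of that test, and sign. A row is a vector $\omega^{(l)}$ of $O(d^2)$ rationals. It lists the sign, the interval for $eu$, the vector $\rho_t$, and the coefficients of the inequality $q\ge0$. The first alternative is one more row, with $q=0$ and a sufficiently negative $\rho$.

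One product suffices to select a row among $\omega^{(1)},\dots,\omega^{(L)}$. Introduce existential variables $\iota\in[1,L]$, $\iota'$ and $\omega$. Impose $\iota'=\iota^2$ and, for $l=1,\dots,L$, the affine constraints
$$\iota'-(2l+1)\iota+l(l+1)\ge0,\qquad \|\omega-\omega^{(l)}\|_\infty\le K(\iota'-2l\iota+l^2),$$
where $K$ bounds the diameter of the table. The first family forces $\iota$ to be an integer. The second then says exactly that $\omega=\omega^{(\iota)}$.

Checking the selected row needs existential variables for $\zeta$ and $O(d^2)$ further products. All these quantities have bounds of polynomial bit size, so they can be rescaled to $[-1,1]$. The form $\xi_1$ needs no rescaling. Lemma 4 now applies with $D,G=O(d^2)$. ∎

## H Proof of Corollary 1

Let $T$ be a partial map from $[-1,1]^m$ to itself. Assume its graph is a fixed positive Boolean combination of non-strict rational inequalities of degree at most two.

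We use the doubling trick of [13, 11]. Starting from vector registers $x,y$, repeat the following $n$ times:

1. Quantify $\exists v\ \forall w\ \exists x',y'$, where $w$ is a scalar.
2. Test $\big(w\le0\wedge(x',y')=(x,v)\big)\vee\big(w\ge0\wedge(x',y')=(v,y)\big)$.
3. Quantify $\exists x,y$ and test $(x,y)=(x',y')$.

Finish by testing $y=T(x)$. Each condition has fixed size and can be written as a conjunction of tests. By induction, the formula states that $y=T^{2^n}(x)$ for the initial values of $x$ and $y$. Its number of registers does not depend on $n$. Theorem 2 therefore yields a fixed number of multiplications.

For item 1, take $T(x)=2x^2-1$, with initial values $x=z$ and $y=0$. The resulting set consists of the roots of the Chebyshev polynomial of degree $2^{2^n}$. These roots are distinct and lie in $[-1,1]$.

For item 2, fix a Turing machine deciding an EXPTIME-complete language. Assume that on acceptance it erases its tape and stays in one fixed configuration. In the manner of [17], encode a configuration by a point of $[0,1]^3$. The coordinates are the state and the two half-tapes, each half-tape written in a large base with even digits only and with blank $0$.

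One step of the machine is then affine on each of finitely many disjoint closed rational boxes, so it is a map $T$ of the required kind. Initialize $x$ and $y$ to the initial and accepting configurations, and choose $n$ polynomial with $2^n$ exceeding the running time. The resulting set contains $0$ exactly when the machine accepts. The time bound follows from the deterministic time hierarchy theorem. ∎
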